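# Constructing Dynamic Treatment Regimes When Patients Choose Their Own Visit Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for optimal dynamic treatment regimes in infinite-horizon settings require visit times that are fixed, ignorable or correctly modelled. We allow them to be unknown stopping times of the patient's unobserved health history, however sparse they are relative to the speed of the disease. Each visit records the current state and the number of episodes, such as hypoglycaemic attacks, since the previous visit. The dates and rates of the episodes are unknown. We determine exactly what such data are guaranteed to identify: visiting behaviour can make two Markov disease models indistinguishable if and only if their tilted generators have the same principal eigenvalues and eigenfunctions. This invariant determines the dynamics, and hence the optimal regime, for almost every finite-state model. On a compact state space it also does so for every scalar diffusion with a non-constant episode rate, and for generic diffusions in any dimension. Without the count, any two models can be made indistinguishable. A temporal difference equation gives an estimator that uses no visit model. It is asymptotically normal at the root-$n$ rate for finite state spaces and nonparametrically consistent for diffusions.

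## 1. Introduction

A dynamic treatment regime chooses each treatment from the patient's current condition. In a chronic disease there is no last decision, and one seeks the regime with the best discounted outcome over an indefinite future. Ertefaie (2014) estimated this regime from temporal difference residuals when the state is Markov and visits are equally spaced. Later developments include Ertefaie & Strawderman (2018), Luckett et al. (2020) and Shi et al. (2022).

Our goal is to solve the problem with which Ertefaie (2014) closes. Patients ask for appointments because of symptoms or side effects, and nothing is known about those who stay at home. The visit times are then non-ignorable. In diabetes, for example, the glucose level recorded six weeks after a change of drug is a level at which the patient decided to return.

Grüger et al. (1991) showed that such self-selection invalidates the usual likelihood. Lin et al. (2004) and Robins et al. (2008) treat visits that are explained by the recorded history. When visits depend on the unrecorded state, the standard remedy is a joint model for the state and the visit intensity (Duffie & Glynn, 2004; Lange et al., 2015; Cook & Lawless, 2021). For policy evaluation, Chen et al. (2024) assume that the recorded states and gaps form a Markov chain, and they model the visit intensity to evaluate integrated rewards. Wang et al. (2025) use a dropout model and a shadow variable, and Díaz (2026) uses a self-censoring model. Each approach restricts how observation depends on health.

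We require only that patients cannot foresee the future course of the disease, together with two regularity conditions on the observed data. In exchange, each visit must record one extra integer: how many episodes of some kind have occurred since the last visit. The decision to attend may depend on those episodes. We show that the count yields a family of functions that visiting behaviour cannot distort, that this family is a complete invariant, and that it typically determines the whole model.

Several ingredients are classical. The martingale we stop is Wald's martingale for a Markov additive process (Asmussen, 2003, Ch. XI). Baley & Blanco (2021) use optional stopping to recover latent quantities from economic adjustment data. Hansen & Scheinkman (2009) study positive eigenfunctions of multiplicative functionals, and Tuncel (1981) uses tilted eigenvalues as coding invariants of Markov chains. Hansen et al. (1998) recover a scalar diffusion from an eigenfunction and the stationary law under regular sampling. Bal & Uhlmann (2013) recover elliptic coefficients from sufficiently many solutions. Our converse adapts the filling scheme of Rost (1971) to two different transition laws and uses the Fourier method of Nagaev (1957).

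Section 2 describes the data and the estimating equation. Section 3 gives the identification theorems, Section 4 the estimators and Section 5 two examples. Section 6 discusses limitations. The proofs follow in the supplementary material.

## 2. Constructing the optimal regime

### 2.1. Data structure

We observe $n$ independent and identically distributed trajectories
$$(S_0,A_0,\tau_1,N_1,S_1,\ldots,A_{T-1},\tau_T,N_T,S_T),$$
where $T\ge1$ is fixed. The state $S_t\in\mathcal S$ is measured at visit $t$. The treatment $A_t$ belongs to a finite set and is kept until the next visit. That visit occurs after a gap $\tau_{t+1}$, during which there are $N_{t+1}$ episodes. We write $(S,A,\tau,N,S')$ for one of the $T$ intervals chosen uniformly at random.

### 2.2. Potential outcomes

A *model* is a pair $(L,c)$. The state $X(u)$ is a continuous-time Markov process with generator $L$. Given its path, the running count $N(u)$ is a Poisson process with intensity $c\{X(u)\}$, where $c\ge0$ and $c\not\equiv0$. We consider two settings.

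* **(F)** The set $\mathcal S$ has $d\ge2$ elements and $L$ is an irreducible rate matrix.
* **(D)** The set $\mathcal S$ is the torus $(\mathbb R/2\pi\mathbb Z)^p$ or, when $p=1$, a compact interval with reflecting ends. The generator is $L=\sum_{i,j}\sigma_{ij}\partial_{ij}+\sum_i b_i\partial_i$, with $\sigma$ symmetric and positive definite. The functions $\sigma,b,c$ belong to the Hölder space $C^\alpha$ for a fixed $\alpha\in(0,1)$.

Each treatment $a$ has an unknown model $(L_a,c_a)$, which describes what happens when $a$ is imposed. For a given interval, let $\{X(u),N(u):u\ge0\}$ be the potential path if $A$ were kept indefinitely. We assume consistency: $S=X(0)$, $S'=X(\tau)$ and $N=N(\tau)$.

Let $(\mathcal G_u)$ be a filtration to which this path is adapted. The initial information $\mathcal G_0$ contains $A$ and the earlier history, recorded or not. We make four assumptions.

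*A.1 Markov property and time homogeneity.* Given $\mathcal G_u$, the future states and count increments follow the model $(L_A,c_A)$ started at $X(u)$.

*A.2 Non-anticipation.* The gap $\tau$ is a stopping time of $(\mathcal G_u)$, and $0<\tau<\infty$.

*A.3 Positivity.* Each treatment $a$ has positive probability, and the law of $S$ given $A=a$ has full support. In (F), the matrix $\mathrm{pr}(S'=y\mid S=x,A=a)$ is irreducible. In (D), for every non-empty open set $U$, the probability $\mathrm{pr}(S'\in U\mid S,A=a)$ is almost surely bounded below by a positive constant.

*A.4 Tails.* For some $\eta>0$, the variable $E(e^{\eta\tau}\mid S,A)$ is bounded.

Assumption A.1 includes sequential randomization. Assumptions A.3 and A.4 concern observed variables only, and $\eta$ need bear no relation to the transition rates. Under A.2 a patient may return on crossing a threshold, after a third episode, or after a long spell of poor control. The rule may differ between patients and between intervals, and it need not have an intensity.

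### 2.3. Preliminaries

The target is the regime of Ertefaie (2014), with decisions every $\Delta$ time units. Let $r$ be a known continuous reward and let $0<\gamma<1$. With $P_a=\exp(\Delta L_a)$, the optimal action-value function solves
$$Q^*(s,a)=\int\{r(s,a,s')+\gamma\max_{a'}Q^*(s',a')\}\,P_a(s,ds').\tag{1}$$
A regime is optimal if it always chooses from $\mathcal A^*(s)=\arg\max_aQ^*(s,a)$. The generators therefore determine the optimal regimes for every $\Delta$, $r$ and $\gamma$.

Fix a reference state $o$. For each real $\theta$, the tilted generator $L+\theta c$ has a unique positive eigenfunction with $h_\theta(o)=1$:
$$Lh_\theta+\theta c\,h_\theta=\Lambda(\theta)h_\theta.\tag{2}$$
We call $\{\Lambda(\theta),h_\theta:\theta\in\mathbb R\}$ the *profile* of the model. The number $\Lambda(\theta)$ is the exponential growth rate of $E(1+\theta)^{N(u)}$, and $h_\theta$ gives the lasting effect of the initial state on this expectation.

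### 2.4. The proposed estimating equation

For $\theta>-1$, define the multiplicative temporal difference residual
$$\delta(\theta,\lambda,h)=(1+\theta)^Ne^{-\lambda\tau}h(S')-h(S).$$
For treatment $a$, our estimating equation is
$$E\{\delta(\theta,\lambda,h)\mid S,A=a\}=0,\qquad h>0,\quad h(o)=1.\tag{3}$$

Call $\theta>-1$ *admissible* if $\Lambda\{(1+\theta)^4-1\}-4\Lambda(\theta)<\eta$ for every treatment. All $\theta$ near zero are admissible. If the gaps are bounded, $\eta$ is arbitrary and any $\theta>-1$ may be used.

Lemma 2 shows that, for admissible $\theta$, the only continuous solution of (3) is $\{\Lambda(\theta),h_\theta\}$. Optional stopping makes it a solution for every visit process, and positivity of $h$ rules out all others.

## 3. Identification

Two families of models, indexed by treatment, are *confusable* if they produce the same law of the observed trajectory under some data-generating processes satisfying A.1–A.4. The two visit processes may differ.

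**Theorem 1 (Complete invariant).** *In either (F) or (D), two families of models are confusable if and only if they have the same profile for every treatment.*

*Proof.* See Section S2. ∎

If $c\equiv1$, then $\Lambda(\theta)=\theta$ and $h_\theta\equiv1$ whatever the generator. Hence any two families of generators are confusable when the count is uninformative or is discarded. In particular, the effects of two treatments can be exchanged without changing the law of the data.

Once the profile is known, (2) is a linear system for the coefficients of the model at each state. We say that the *rank condition* holds at $x$ if the following functions of $\theta$ are linearly independent:
$$
\begin{aligned}
\text{(F)}\quad&h_\theta(y)-h_\theta(x)\ \ (y\ne x),\qquad \theta h_\theta(x);\\
\text{(D)}\quad&\partial_ih_\theta(x),\qquad\partial_{ij}h_\theta(x)\ \ (i\le j),\qquad\theta h_\theta(x).
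\end{aligned}\tag{4}
$$
This condition does not involve the visit process. By Theorem 1, the observed law determines whether it holds.

A model is *identified* if no other model on the same state space has its profile.

**Theorem 2 (Identification of the dynamics).**

I. *In (F), a model is identified if the rank condition holds at every state. The condition is also necessary when all transition and episode rates are positive. For any strongly connected graph of permitted transitions, it holds at every state for Lebesgue-almost every choice of positive transition and episode rates.*

II. *In (D) with $p=1$, a model is identified if and only if $c$ is not constant.*

III. *In (D) with $p\ge2$, the identified models contain a dense $G_\delta$ subset, in the $C^\alpha$ topology, of the models with $c>0$.*

*Proof.* See Section S3. ∎

In each part, the competing model ranges over the whole of (F) or (D). Thus Part II recovers three unknown functions, the drift, the diffusion coefficient and the episode rate, without any model for the visits.

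So far patients do not die. When there is an absorbing state $\emptyset$, as in Ertefaie (2014), the date of death can replace the count. Let $L$ be the rate matrix restricted to $d$ living states, so that $-L\mathbf 1$ is the vector of death rates. An interval now ends at the next visit or at death, and the time of death is recorded. Intervals after death are omitted.

**Proposition 1 (Death in place of a count).** *Assume A.1 for the state, A.2, and that every pair of a living state and a treatment has positive probability. If $\mathbf 1,L_a\mathbf 1,\ldots,L_a^{d-1}\mathbf 1$ are linearly independent, then the observed law determines $L_a$. For any graph of permitted transitions, this holds for almost every choice of transition and death rates.*

*Proof.* See Section S4. ∎

## 4. Calculation

In (F), choose admissible values $\theta_1,\ldots,\theta_m$ with $m\ge d$. Let $H_x$ be the $m\times d$ matrix of the functions (4) at these values. Linearly independent analytic functions have a nonzero evaluation determinant at almost every set of points. Under the rank condition, $H_x$ therefore has rank $d$ for almost every choice.

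The estimator has three steps. The first two are carried out separately for each treatment.

1. For each $k$, let $\hat K_k(\lambda)$ be the matrix whose $(x,y)$ entry averages $(1+\theta_k)^Ne^{-\lambda\tau}I(S'=y)$ over the intervals starting at $x$. Find the value $\hat\lambda_k$ at which its spectral radius is one. Let $\hat h_k$ be the corresponding positive eigenvector, with $\hat h_k(o)=1$.
2. For each $x$, regress $\hat\lambda_k\hat h_k(x)$ by least squares, over $k$, on $\hat h_k(y)-\hat h_k(x)$ for $y\ne x$ and on $\theta_k\hat h_k(x)$. The coefficients are $\hat L(x,y)$ and $\hat c(x)$. Choose $\hat L(x,x)$ so that the row sums to zero.
3. Solve (1) with $\hat P_a=\exp(\Delta\hat L_a)$ to obtain $\hat Q$, and take $\hat\pi(s)\in\arg\max_a\hat Q(s,a)$.

Once the observed transitions form a strongly connected graph, the spectral radius in step 1 decreases strictly from infinity to zero. Bisection then finds the unique root. No non-convex minimization is needed.

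Let $\beta$ collect the unknowns in step 1 over all $k$ and treatments. Let $\psi(\beta)$ stack the sums of $I(S=x,A=a)\,\delta(\theta_k,\lambda_k,h_k)$ over one patient's intervals. Write $\vartheta=F(\beta)$ for the vector of transition and episode rates produced by step 2.

**Theorem 3 (Asymptotic normality).** *In (F), assume A.1–A.4 and that every $H_x$ has rank $d$, for every treatment. The estimator is well defined with probability tending to one, and the following statements hold.*

I. *We have $\sqrt n(\hat\vartheta-\vartheta)\to_d N(0,\Gamma\Sigma\Gamma^\top)$, where*
$$\Sigma=E(\psi\psi^\top),\qquad\Gamma=\frac{\partial F}{\partial\beta^\top}\Big\{E\Big(\frac{\partial\psi}{\partial\beta^\top}\Big)\Big\}^{-1}$$
*are evaluated at the truth. The plug-in covariance estimator is consistent.*

II. *The probability that $\hat\pi$ is optimal tends to one. Moreover, $\sqrt n(\hat Q-Q^*)$ converges in distribution to the unique solution $G$ of*
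$$G(s,a)=Z(s,a)+\gamma\sum_{s'}P_a(s,s')\max_{a'\in\mathcal A^*(s')}G(s',a'),\tag{5}$$
*where $Z$ is the centred normal vector defined in Section S5. The limit is normal if the optimal treatment is unique at every state.*

*Proof.* See Section S5. ∎

In (D), let $\mathcal M$ be a set of models that is compact in $C^\alpha$ and contains the true ones. For example, $\mathcal M$ may be a closed ball in a smoother Hölder space, with $\sigma$ and $c$ bounded away from zero. Take distinct numbers $\theta_k\to0$ and a dense sequence $(\varphi_l)$ in $C(\mathcal S)$. For each $a$, minimize over $\mathcal M$ the criterion
$$\sum_{k,l\ge1}2^{-k-l}\min\Big(1,\ \big|\mathbb P_n\big[I(A=a)\,\varphi_l(S)\,\delta\{\theta_k,\Lambda(\theta_k),h_{\theta_k}\}\big]\big|\Big).\tag{6}$$
Here $\mathbb P_n$ averages over the observed intervals, and the profile is that of the candidate model. Then apply step 3.

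**Theorem 4 (Nonparametric consistency).** *In (D), assume A.1–A.4, that the true models are identified, and that $\sup_k|\theta_k|$ is sufficiently small. Then the estimated models converge in $C^\alpha$, and the value of $\hat\pi$ converges to the optimal value uniformly over initial states, both in probability.*

*Proof.* See Section S6. ∎

## 5. Examples

Suppose that glucose is either controlled, state 0, or uncontrolled, state 1. Let the transition rates be $q_{01},q_{10}$ and the episode rates $c_0,c_1>0$. With $z=h_\theta(1)/h_\theta(0)$, equation (2) reads
$$\Lambda=q_{01}(z-1)+c_0\theta,\qquad\Lambda=q_{10}(z^{-1}-1)+c_1\theta.$$
Subtracting gives
$$(c_1-c_0)\theta=q_{01}(z-1)-q_{10}(z^{-1}-1).\tag{7}$$
If $c_0\ne c_1$, then $z$, $\theta/(z-1)$ and $\theta/(z^{-1}-1)$ are strictly monotone in $\theta$. Any two distinct nonzero admissible values of $\theta$ then give two nonsingular $2\times2$ systems for the four rates. If $c_0=c_1$, the profile says nothing about the transition rates.

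Distinct episode rates do not always suffice. Take two independent copies of this model. Let the state be the number of copies in state 1, and count the episodes of both. Then $h_\theta=(1,z,z^2)$, and multiplying (7) by $z$ gives a linear relation among the functions (4) at the middle state. The three rates at that state can be perturbed along this relation without changing the profile. The exceptional set in Theorem 2(I) therefore contains models with three distinct episode rates.

## 6. Discussion

One count per visit typically removes the need to model why patients attend. This holds however infrequent the visits are. If a device reports a total $R=\int_0^\tau c\{X(u)\}\,du$, such as the time spent in a glucose category, the estimators apply after drawing $N$ from a Poisson distribution with mean $R$.

The burden now falls on A.1. The state measured at a visit must contain all prognostic information available to the patient, and the count must be reported accurately. The converse in Theorem 1 is a statement about the worst case over visit processes, and its proof uses widely spaced appointments. A particular visit process may reveal more than the profile.

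Several questions remain. We have not shown that the estimator is efficient, and step 2 may be poorly conditioned when there are many states. For diffusions we have proved consistency without a rate. We have also not treated intervals that are cut short by the end of follow-up without a closing measurement.

## Supplementary material

Throughout, $C$ and $\kappa$ denote positive constants whose values may change. Operator norms are those of $C(\mathcal S)$ with the supremum norm.

### S1. Lemmas

For complex $\theta$, define
$$T_u(\theta)f(x)=E_x\Big[\exp\Big\{\theta\int_0^uc\{X(v)\}\,dv\Big\}f\{X(u)\}\Big]=E_x\big[(1+\theta)^{N(u)}f\{X(u)\}\big].$$
The first expression also makes sense when $c$ changes sign. In (F) and (D), the process has a continuous, strictly positive transition density at every positive time. Its stationary law $\mu$ therefore has a positive density.

**Lemma 1.**

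I. *For real $\theta$ and $c$ of any sign, (2) has a unique normalized positive solution. The pair $\{\Lambda(\theta),h_\theta\}$ is real-analytic jointly in $\theta$ and the coefficients. In (D), this holds with $h_\theta\in C^{2,\alpha}$.*

II. *The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=\mu(c)$. The ratio $\Lambda(\theta)/\theta$ tends to $\max c$ as $\theta\to\infty$ and to $\min c$ as $\theta\to-\infty$.*

III. *The profile extends analytically to complex $\theta$ near zero. There,*
$$\|T_u(\theta)-e^{u\Lambda(\theta)}\Pi(\theta)\|\le Ce^{-\kappa u},$$
*where $\Pi(\theta)$ is an analytic projection onto the span of $h_\theta$, and $\Pi(0)f=\mu(f)$.*

IV. *If $c\ge0$ and $c\not\equiv0$, then $\|T_u(e^{i\xi}-1)\|\le Ce^{-\kappa u\xi^2}$ for $|\xi|\le\pi$.*

*Proof.* The operator $T_1(\theta)$ is compact, entire in $\theta$, and strongly positive for real $\theta$. By the Krein–Rutman theorem, its spectral radius is an algebraically simple, strictly dominant eigenvalue, and is the only eigenvalue with a positive eigenfunction. Perturbation theory for an isolated simple eigenvalue gives Part III (Kato, 1976, Ch. VII).

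In (D), Schauder theory gives $h_\theta\in C^{2,\alpha}$. It also shows that $L+\theta c-\Lambda$ is Fredholm of index zero from $C^{2,\alpha}$ to $C^\alpha$, with Neumann conditions on the interval. In either setting, simplicity makes the derivative of $(\lambda,h)\mapsto\{(L+\theta c-\lambda)h,\ h(o)\}$ invertible at the profile. The analytic implicit function theorem gives Part I.

Convexity follows from Hölder's inequality. Differentiating (2) at zero and integrating against $\mu$ gives $\Lambda'(0)$. For $\theta>0$ we have $\Lambda(\theta)\le\theta\max c$. Restricting to paths that remain in a ball where $c>\max c-\epsilon$ gives $\Lambda(\theta)\ge\theta(\max c-\epsilon)-C_\epsilon$. The other limit follows on replacing $c$ by $-c$.

For Part IV, the first formula for $T_u$ gives
$$\|T_u(e^{i\xi}-1)\|\le\|T_u(\cos\xi-1)\|\le Ce^{u\Lambda(\cos\xi-1)}.$$
Since $\Lambda$ is nondecreasing and $\Lambda'(0)>0$, we have $\Lambda(\theta)\le\kappa\theta$ on $[-2,0]$. ∎

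**Lemma 2.** *Assume A.1–A.4, fix a treatment, and let $\theta$ be admissible. Then $\{\Lambda(\theta),h_\theta\}$ is the only solution of (3) with $h$ continuous. Also, $E\{(1+\theta)^{2N}e^{-2\Lambda(\theta)\tau+\epsilon\tau}\mid A=a\}<\infty$ for some $\epsilon>0$.*

*Proof.* Condition on $A=a$ throughout. By A.1 and (2),
$$M^\theta(u)=(1+\theta)^{N(u)}e^{-\Lambda(\theta)u}h_\theta\{X(u)\}$$
is a positive martingale. Put $\theta^+=(1+\theta)^4-1$, and choose $\epsilon>0$ with $\Lambda(\theta^+)-4\Lambda(\theta)+2\epsilon\le\eta$. The eigenfunctions are bounded away from zero and infinity. For $v=u\wedge\tau$, the Cauchy–Schwarz inequality therefore gives
$$E\{M^\theta(v)^2e^{\epsilon v}\}\le C\{EM^{\theta^+}(v)\}^{1/2}(Ee^{\eta\tau})^{1/2}\le C,$$
uniformly in $u$. The stopped martingale is thus uniformly integrable, and optional stopping gives (3). Fatou's lemma gives the moment bound.

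Now let $(\lambda,h)$ and $(\tilde\lambda,\tilde h)$ be two solutions, labelled so that $\tilde\lambda\ge\lambda$. Put $f=\tilde h/h$ and $W=(1+\theta)^Ne^{-\lambda\tau}h(S')/h(S)$. Then $E(W\mid S)=1$ and
$$f(S)=E\{We^{-(\tilde\lambda-\lambda)\tau}f(S')\mid S\}.\tag{8}$$
With $\bar f=\max f$, it follows that
$$E[W\{\bar f-f(S')\}\mid S]\le\bar f-f(S).\tag{9}$$

In (F), inequality (9) shows that no observed transition leaves the set $\{f=\bar f\}$. By A.3, $f$ is constant.

In (D), suppose that the open set $U=\{f<\bar f-\epsilon'\}$ is non-empty for some $\epsilon'>0$. By A.4, and because $c$ is bounded, the conditional laws of $(\tau,N)$ given $S$ are uniformly tight. Together with A.3, this shows that $\mathrm{pr}(S'\in U,\tau\le B,N\le B\mid S)$ is bounded away from zero for some $B$. On that event $W$ is bounded away from zero, so the left side of (9) is too. The right side has essential infimum zero, because $f$ is continuous and $S$ has full support. This contradiction shows that $f$ is constant.

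The normalization gives $f\equiv1$. Since $\tau>0$, equation (8) then gives $\tilde\lambda=\lambda$. ∎

### S2. Proof of Theorem 1

If two families are confusable, Lemma 2 shows that their profiles agree near $\theta=0$. By analyticity they agree everywhere.

For the converse, fix a treatment and suppose that $(L,c)$ and $(\tilde L,\tilde c)$ have the same profile. We offer appointments at times $D,2D,\ldots$ and construct two rules for missing them. Let $P$ and $\tilde P$ be the transition kernels of $(X,N)$ on $\mathcal S\times\{0,1,\ldots\}$ over time $D$. Define
$$\varepsilon_j=\sup_x\big\|\{(\tilde P-P)P^j\}\{(x,0),\cdot\}\big\|\qquad(j\ge0),$$
where the norm is the total variation norm, so that $\varepsilon_j\le2$. We first show that $\sum_j\varepsilon_j<2$ for large $D$.

**Step 1: the terms with $j\ge1$.** The generating function of $(\tilde P-P)P^j$ in the count variable, at $e^{i\xi}$, is
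$$\{\tilde T_D(\theta)-T_D(\theta)\}\,T_{jD}(\theta),\qquad\theta=e^{i\xi}-1.$$
The first factor has norm at most two. It annihilates $h_\theta$ for real $\theta$, and hence for complex $\theta$ near zero. Apply Lemma 1(III) for small $|\xi|$ and Lemma 1(IV) for the remaining $\xi$. The product then has norm at most $Ce^{-\kappa jD}$, with constants independent of $j$, $D$ and $\xi$.

By Fourier inversion, the part of the kernel at any single value of the count obeys the same bound. Over time $(j+1)D\le2jD$, the count under either $\tilde PP^j$ or $P^{j+1}$ is dominated by a Poisson variable with mean $CjD$. It therefore exceeds $BjD$ with probability at most $e^{-jD}$, for a suitable constant $B$. Summing over the values of the count gives
$$\varepsilon_j\le C(1+jD)e^{-\kappa jD}\qquad(j\ge1).\tag{10}$$
In particular, $\sum_{j\ge1}\varepsilon_j\to0$ as $D\to\infty$.

**Step 2: the term with $j=0$.** Put $m=\Lambda'(0)$ and $v=\Lambda'(0)+\Lambda''(0)>0$. These numbers are the same for both models. By Lemma 1(III),
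$$e^{-iym\sqrt D}\,T_D(e^{iy/\sqrt D}-1)\longrightarrow e^{-vy^2/2}\,\Pi(0)$$
in operator norm for each $y$. By Lemma 1(IV), the left side has norm at most $Ce^{-\kappa y^2}$ for $|y|\le\pi\sqrt D$. Fourier inversion and dominated convergence give
$$\sup_{x,k}\Big\|\sqrt D\,\mathrm{pr}_x\{X(D)\in\cdot\,,\,N(D)=k\}-\phi_v\Big(\frac{k-mD}{\sqrt D}\Big)\mu\Big\|\longrightarrow0,$$
where $\phi_v$ is the $N(0,v)$ density. The second model satisfies the same relation with $\tilde\mu$ in place of $\mu$.

The measure $\mu\wedge\tilde\mu$ has positive mass. Summing over $|k-mD|\le\sqrt D$ shows that the common mass of $P\{(x,0),\cdot\}$ and $\tilde P\{(x,0),\cdot\}$ is bounded away from zero, uniformly in $x$ and large $D$. Thus $\limsup_{D\to\infty}\varepsilon_0<2$.

Fix $D$ with $\sum_j\varepsilon_j<2$. By (10), there is $\rho>1$ such that
$$\sum_{j\ge0}\varepsilon_j\rho^{j+1}\le2.\tag{11}$$

**Step 3: the visit rules.** Fix the starting state $x$. Let $\nu_0=\tilde\nu_0$ be the point mass at $(x,0)$. For $k\ge1$, define
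$$\omega_k=\nu_{k-1}P\wedge\tilde\nu_{k-1}\tilde P,\qquad\nu_k=\nu_{k-1}P-\omega_k,\qquad\tilde\nu_k=\tilde\nu_{k-1}\tilde P-\omega_k.$$
Under the first model, a patient who has not yet returned attends appointment $k$ with probability
$$\frac{d\omega_k}{d(\nu_{k-1}P)}\{X(kD),N(kD)\}.$$
Under the second model, use $\tilde\nu_{k-1}\tilde P$ in the denominator. These measures have densities that are jointly measurable in $x$, so both rules are well defined and non-anticipating.

By induction, the sub-probability law of $\{X(kD),N(kD)\}$ on $\{\tau>kD\}$ is $\nu_k$ under the first model and $\tilde\nu_k$ under the second. On $\{\tau=kD\}$ it is $\omega_k$ under both.

**Step 4: the assumptions.** The measures $\nu_k$ and $\tilde\nu_k$ have the same mass $s_k$, and they are mutually singular for $k\ge1$. Also,
$$\tilde\nu_k-\nu_k=(\tilde\nu_{k-1}-\nu_{k-1})P+\tilde\nu_{k-1}(\tilde P-P)=\sum_{j=0}^{k-1}\tilde\nu_j(\tilde P-P)P^{k-1-j}.$$
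The kernels are translation invariant in the count, so
$$2s_k\le\sum_{j=0}^{k-1}s_j\,\varepsilon_{k-1-j}.$$
Since $s_0=1$, induction using (11) gives $s_k\le\rho^{-k}$, uniformly in $x$. Hence $\tau$ is finite, A.4 holds, and $(\tau,N,S')$ has the same law given $S$ under both models.

On $\mathcal S\times\{0\}$, both $P$ and $\tilde P$ have densities bounded away from zero, and therefore so does $\omega_1$. Draw $S_0$ uniformly, randomize treatments uniformly, and use the rules above afresh in every interval. Then A.1–A.4 hold and the two laws of the observed trajectory coincide. ∎

### S3. Proof of Theorem 2

Suppose that two models have the same profile. Subtracting their equations (2) at $x$ gives a linear relation among the functions (4). Its coefficients are the differences between the two models at $x$, with a factor of two for mixed derivatives. The rank condition at $x$ therefore forces the models to agree there.

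**Part I.** Sufficiency has just been shown. If the rank condition fails at $x$ and all rates are positive, add a small multiple of the linear relation to the rates at $x$. This gives a different model satisfying (2) with the same positive eigenfunctions. It has the same profile, which proves necessity.

Now fix a strongly connected graph and a state $x$. Suppose that the rank condition holds at $x$ for one choice of positive edge rates and some $c\in\mathbb R^d$. Then some evaluation determinant of (4) is nonzero there. By Lemma 1(I), this determinant is analytic on the connected parameter space, so it is nonzero almost everywhere. It is therefore enough to construct one example.

Take $c$ to be the indicator of $o$. Let $B$ be $L$ with row and column $o$ removed. Let $v$ and $w$ be the column vectors $\{L(y,o)\}_{y\ne o}$ and $\{L(o,y)\}_{y\ne o}$. We claim that the edge rates can be chosen so that $v$ is cyclic for $B$ and $w$ is cyclic for $B^\top$. Each property is the non-vanishing of a polynomial in the rates, so it suffices to obtain them separately.

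For the first property, keep only a spanning tree directed towards $o$, and give its edges distinct rates $q_y$, where $y$ is the initial state of the edge. The $y$th entry of $(\lambda-B)^{-1}v$ is $\prod_zq_z/(\lambda+q_z)$, taken over the states $z\ne o$ on the path from $y$ to $o$. These functions of $\lambda$ are linearly independent. Indeed, in a nontrivial combination, a state $y$ farthest from $o$ among those with nonzero coefficient contributes a pole at $-q_y$ that cannot cancel. This independence is equivalent to cyclicity of $v$.

For the second property, choose positive rates on the reversed graph that have the first property. Then take the time reversal $L\mapsto\mathrm{diag}(\mu)^{-1}L^\top\mathrm{diag}(\mu)$. This proves the claim.

For $\theta>0$, we may use $\lambda=\Lambda(\theta)\in(0,\infty)$ as the parameter. Put $\chi(\lambda)=\det(\lambda-L)$ and $\chi_0(\lambda)=\det(\lambda-B)$. Equation (2) gives
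$$\{h_\theta(y)\}_{y\ne o}=(\lambda-B)^{-1}v,\qquad\theta=\lambda-L(o,o)-w^\top(\lambda-B)^{-1}v=\frac{\chi(\lambda)}{\chi_0(\lambda)}.$$
Since $v$ is cyclic and $h_\theta(o)=1$, the $d$ functions $h_\theta(y)$ form a basis of
$$\mathcal V=\{g/\chi_0:\ g\text{ a polynomial of degree at most }d-1\}.$$
When both cyclicity conditions hold, $w^\top(\lambda-B)^{-1}v$ has denominator $\chi_0$ in lowest terms. This is the minimal realization theorem (Kailath, 1980, §2.4). Thus $\chi$ and $\chi_0$ are coprime.

The function $\theta h_\theta(o)=\chi/\chi_0$ is not in $\mathcal V$, because $\chi$ has degree $d$. For $x\ne o$, write $h_\theta(x)=g_x/\chi_0$, where $g_x\ne0$ has degree below $d-1$. If $\theta h_\theta(x)$ were in $\mathcal V$, then $\chi_0$ would divide $\chi g_x$ and hence $g_x$, which is impossible. The rank condition therefore holds at every state.

**Part II.** If $c$ is constant, the profile does not depend on $L$. Suppose that $c$ is not constant. By Lemma 1(II), the functions $\theta$ and $\Lambda(\theta)$ are linearly independent.

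The logarithmic derivative $m_\theta=h_\theta'/h_\theta$ satisfies
$$m_\theta'+m_\theta^2+\frac b\sigma\,m_\theta+\theta\,\frac c\sigma-\frac{\Lambda(\theta)}\sigma=0.\tag{12}$$
Subtract the same equation for a second model with this profile. This gives
$$e_1m_\theta+\theta e_2-\Lambda(\theta)e_3=0,\tag{13}$$
where $e_1,e_2,e_3$ are the differences in $b/\sigma$, $c/\sigma$ and $1/\sigma$.

Suppose that $e_1\ne0$ on an open interval. There $m_\theta=\theta f+\Lambda(\theta)g$, for functions $f$ and $g$ not depending on $\theta$. They are continuously differentiable, being linear combinations of two of the $m_\theta$. Substitute into (12), divide by $\theta^2$, and let $\theta\to\pm\infty$. Only the squared term survives, and
$$f+g\max c=0=f+g\min c.$$
Thus $f=g=0$ on the interval. Equation (12) then makes $\Lambda$ proportional to $\theta$, a contradiction.

Hence $e_1\equiv0$. Now (13) gives $e_2\equiv e_3\equiv0$, so the two models coincide.

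**Part III.** The models with $c>0$ form a convex open subset of a Banach space. Suppose that the rank condition holds at $x$ for one of them. An evaluation determinant is then a nonzero analytic function on this set, so the condition holds at $x$ on an open dense subset. Translation gives such an example at every $x$. By Baire's theorem, the condition holds at all points of a countable dense subset of $\mathcal S$ on a dense $G_\delta$ set of models. These models are identified, because coefficients are continuous. It remains to construct one example.

Let $g_u$ be the positive periodic solution of $g''+u\cos(x)g=\ell(u)g$, and put $m(u)=g_u'(\pi/2)/g_u(\pi/2)$. Then $m(0)=0$, and Lemma 1(II) gives $\ell(u)/|u|\to1$ as $|u|\to\infty$.

By symmetry, $g_u'(\pi)=0$. For $u>0$, the function $y(s)=-g_u'(\pi-s)/g_u(\pi-s)$ solves $y'=V-y^2$ with $y(0)=0$, where $\ell\le V\le\ell+u$ on $[0,\pi/2]$. For large $u$, comparison gives
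$$\sqrt\ell\,\tanh(\pi\sqrt\ell/2)\le|m(u)|\le\sqrt{\ell+u}.$$
Since $g_{-u}(x)$ is proportional to $g_u(\pi-x)$, we obtain $|m(u)|\asymp|u|^{1/2}$ as $u\to\pm\infty$.

These growth rates exclude any nontrivial identity
$$a_0\,\ell(u)+p_1(u)\,m(u)+p_2(u)=0\tag{14}$$
with $a_0$ constant and $p_1,p_2$ polynomials. If $p_1$ had degree $k\ge1$, then $|p_2(u)|\asymp|u|^{k+1/2}$, which is impossible. So $p_1$ is constant, and $a_0|u|+p_2(u)=o(|u|)$ in both directions. This forces $a_0=0$ and $p_2$ to be constant. As $m$ is unbounded, $p_1=p_2=0$.

Take $L$ to be the Laplacian and $c(x)=c_*+\sum_is_i\cos x_i$, with $c_*$ large enough that $c>0$. Then $h_\theta(x)$ is proportional to $\prod_ig_{s_i\theta}(x_i)$. At $x=(\pi/2,\ldots,\pi/2)$, the functions (4), divided by $h_\theta(x)$, are
$$\theta,\qquad m(s_i\theta),\qquad\ell(s_i\theta),\qquad m(s_i\theta)\,m(s_j\theta)\quad(i<j).\tag{15}$$

We choose $s_1,s_2,\ldots$ successively, starting from the list containing $\theta$ alone. Suppose that the functions (15) with indices below $i$ are independent, and let $\mathcal F$ be their span. Let $\mathcal H$ be the span of $1$ and the $m(s_j\theta)$ for $j<i$; these are independent because $m(0)=0$. If the choice $s_i=s$ fails, then
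$$a_s\,\ell(u)+g_s(u/s)\,m(u)+f_s(u/s)=0\qquad\text{for all }u,$$
for some nonzero triple $(a_s,g_s,f_s)\in\mathbb R\times\mathcal H\times\mathcal F$.

Each of $\mathcal F$ and $\mathcal H$ has a basis of analytic functions $e_k(\theta)=\theta^k\{1+O(\theta)\}$ with distinct orders $k$. Moreover, $s^ke_k(u/s)\to u^k$ as $s\to\infty$. Expand $g_s(u/s)$ and $f_s(u/s)$ in these rescaled bases, and normalize the whole coefficient vector to have length one. If every large $s$ failed, a convergent subsequence would give a nontrivial identity (14). Some $s$ therefore succeeds, which completes the induction. ∎

### S4. Proof of Proposition 1

Fix a treatment. For $w>0$, let $F_w=(w-L)^{-1}\mathbf 1$ be the discounted life expectancy, and put $F_w(\emptyset)=0$. If $\zeta$ is the time of death, then
$$\int_0^{u\wedge\zeta}e^{-wv}\,dv+e^{-wu}F_w\{X(u)\}$$
is a bounded martingale. Since $\tau\le\zeta$, optional stopping gives
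$$F_w(x)=E\Big\{\frac{1-e^{-w\tau}}w+e^{-w\tau}F_w(S')\ \Big|\ S=x,A=a\Big\}.$$
The right side is a contraction in $F_w$, because $\tau>0$ and there are finitely many states. The observed law therefore determines $F_w$, and also $LF_w=wF_w-\mathbf 1$.

Expanding in powers of $w^{-1}$ shows that the vectors $F_w$ span $\mathbb R^d$ under the stated condition. Hence $L$ is determined. Finally, $\det(\mathbf 1,L\mathbf 1,\ldots,L^{d-1}\mathbf 1)$ is a polynomial in the rates. When the transition rates vanish and the death rates are distinct, it is a nonzero Vandermonde determinant. It is therefore nonzero almost everywhere. ∎

### S5. Proof of Theorem 3

**Part I.** Fix a treatment and $\theta=\theta_k$. Let $K(\lambda)$ be the population version of $\hat K_k(\lambda)$. By Lemma 2, $\psi$, its first derivative and $\psi\psi^\top$ have integrable envelopes near the truth. The uniform law of large numbers therefore applies to them, and $\hat K_k(\lambda)\to K(\lambda)$ uniformly near $\Lambda(\theta)$.

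The matrix $K=K\{\Lambda(\theta)\}$ is irreducible and satisfies $Kh_\theta=h_\theta$, so its spectral radius is one. The spectral radius of $K(\lambda)$ is strictly decreasing. Hence $\hat\lambda_k$ is consistent, and continuity of the Perron eigenvector gives consistency of $\hat h_k$.

The mean derivative of $\psi$ is block diagonal over treatments and $k$. Up to positive row factors, each block is the square linear map
$$(\dot\lambda,\dot h)\longmapsto(K-I)\dot h-\dot\lambda\,g,\qquad\dot h(o)=0,$$
where
$$g(x)=E\{\tau(1+\theta)^Ne^{-\Lambda(\theta)\tau}h_\theta(S')\mid S=x,A=a\}>0.$$
Suppose that the image is zero. Multiplication by the positive left eigenvector of $K$ gives $\dot\lambda=0$. Then $\dot h$ is a multiple of $h_\theta$, and $\dot h(o)=0$ gives $\dot h=0$. Each block is therefore invertible.

Step 1 solves the empirical equation for $\psi$ exactly. A Taylor expansion and the central limit theorem over patients give asymptotic normality of $\hat\beta$. The map $F$ is smooth near the truth because each $H_x$ has full column rank, and by (2) it returns the true rates there. The delta method gives the stated limit. The uniform law of large numbers gives consistency of the covariance estimator.

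**Part II.** The entries of $P_a$ are positive and the rows of $\hat P_a$ sum to one. Thus $\hat P_a$ is a stochastic matrix with probability tending to one. Write $V^*=\max_aQ^*$ and $\hat V=\max_a\hat Q$, and put
$$Z_n(s,a)=\sqrt n\sum_{s'}(\hat P_a-P_a)(s,s')\{r(s,a,s')+\gamma V^*(s')\}.$$
By Part I and the delta method, $Z_n$ converges to a centred normal vector $Z$.

Subtracting the two Bellman equations gives, for $G_n=\sqrt n(\hat Q-Q^*)$,
$$G_n(\cdot,a)=Z_n(\cdot,a)+\gamma\hat P_a\sqrt n(\hat V-V^*).$$
Hence $\|G_n\|_\infty\le\|Z_n\|_\infty/(1-\gamma)=O_p(1)$. With probability tending to one, every maximizer of $\hat Q(s,\cdot)$ therefore lies in $\mathcal A^*(s)$. On that event $\hat\pi$ is optimal and $\sqrt n(\hat V-V^*)(s)=\max_{a\in\mathcal A^*(s)}G_n(s,a)$.

It follows that $G_n$ solves (5) with $Z$ replaced by $Z_n+o_p(1)$. The right side of (5) is a $\gamma$-contraction, so its solution is a Lipschitz function of $Z$. This function is linear when every $\mathcal A^*(s)$ is a singleton. The continuous mapping theorem completes the proof. ∎

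### S6. Proof of Theorem 4

Let $\bar c$ bound the episode rates in $\mathcal M$, so that every candidate satisfies $|\Lambda(\theta)|\le\bar c|\theta|$. Take the $\theta_k$ admissible and such that $4\bar c|\theta_k|\le\eta$. For fixed $k$ and $l$, the summand inside $\mathbb P_n$ in (6) is continuous in the candidate, by Lemma 1(I). It is bounded by
$$C\{1+M^{\theta_k}(\tau)\,e^{2\bar c|\theta_k|\tau}\},$$
which is integrable by Lemma 2, A.4 and the Cauchy–Schwarz inequality. The weights in (6) are summable, so the criterion converges uniformly on $\mathcal M$ to its continuous population version.

Because $(\varphi_l)$ is dense, this limit vanishes exactly when the candidate's profile solves (3) at every $\theta_k$. By Lemma 2 and analyticity, the candidate then has the true profile, and so it is the true model. Compactness of $\mathcal M$ gives consistency of the minimizer.

Convergence of the coefficients implies convergence of the generators on a core. By the Trotter–Kato theorem, $\|\hat P_af-P_af\|_\infty\to0$ for every continuous $f$. Since these operators are contractions, the convergence is uniform over the compact family $\{r(s,a,\cdot)+\gamma V^*:s\in\mathcal S\}$. Subtracting the Bellman equations as in Section S5 gives $\|\hat Q-Q^*\|_\infty\to0$ in probability. The value of $\hat\pi$ is within $2\|\hat Q-Q^*\|_\infty/(1-\gamma)$ of the optimal value at every state. ∎
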